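# The Memory of Optimal Adversaries for Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory it takes to generate the hardest inputs for prediction with expert advice, when the game stops with probability $\delta$ at each step. Cover's optimal adversary for $2$ experts uses none. Gravin, Peres and Sivan found the optimal adversary for $3$ experts and asked whether the hardest sequences follow a succinct pattern in general.

We show that for every fixed number $k\ge3$ of experts, $(\frac12+o(1))\log_2\frac1\delta$ bits are necessary and sufficient to approach the minimax regret. One counter suffices however many experts there are. The lower bound holds even if the adversary has a clock and keeps its memory secret. For stationary adversaries with public memory the transition is sharper: with $o(\delta^{-1/2})$ states they do no better, to leading order, than i.i.d. gains. For $3$ experts we determine their gain over i.i.d. at all intermediate memory sizes, up to a polylogarithmic factor.

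## 1 Introduction

In prediction with expert advice, a player follows one of $k$ experts in each step. At the same time an adversary gives every expert a gain of $0$ or $1$, and these gains are then revealed. The player's *regret* is the total gain of the best expert minus his own. In the *geometric horizon model* the game stops before each step with probability $\delta$. For fixed $k$, the minimax regret $R_\delta$ has order $\delta^{-1/2}$.

For $k=2$, an optimal adversary advances a uniformly random expert in every step [9]. Gravin, Peres and Sivan [11] solved the case $k=3$ and proposed the "comb" adversary for larger $k$. Their adversaries have short descriptions, but they consult the current ranking of the experts. A direct implementation therefore keeps $k-1$ counters, each with range about $\delta^{-1/2}$.

**Questions and motivation.** One aim of [11] is to find succinct optimal adversaries. We study how far that aim can be pushed when succinctness is measured by memory.

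1. Can the hardest sequences be generated with much less memory than the ranking requires?
2. Does the number of counters have to grow with $k$?
3. Can an adversary save memory by hiding it, for example by secretly deciding in advance which expert will do well?

**Notation.** The number $k$ is fixed and $\delta\to0$. An adversary with $S$ states uses $\log_2S$ bits. The regret it *inflicts* is the regret of the best algorithm against it, as in the maximin problem of [11].

### Our contributions

*One counter at a time.* A nearly optimal adversary can keep the same two teams of experts for a long time. It then needs an exact count only of the lead of one team over the other.

*That counter cannot be compressed.* An adversary with too few states loses track of the position along the direction in which it is moving. With three or more experts, it then sometimes puts the two leaders on the same team, and this costs regret.

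Our results are as follows.

**1. An adversary with one counter.** For every $k$ and $\varepsilon>0$, some adversary with $O_{k,\varepsilon}(\delta^{-1/2})$ states inflicts regret at least $(1-\varepsilon)R_\delta$ (Theorem 3.1).

**2. A matching lower bound.** For every $k\ge3$ and $\gamma>0$ there is $\varepsilon>0$ such that adversaries with $\delta^{-1/2+\gamma}$ states inflict regret at most $(1-\varepsilon)R_\delta$ (Theorem 4.1). This is our main result. The adversary may be any time-dependent hidden Markov source.

**3. Public memory.** A stationary adversary with $S$ public states beats the best i.i.d. adversary by at most about $S$ (Theorem 5.1). For $k=3$ and $12\le S\le\delta^{-1/2}$, the best regret is $\frac{\sqrt3}{4}\delta^{-1/2}+\widetilde\Theta(S)$ (Theorem 5.2). For comparison, $R_\delta\sim\frac{\sqrt2}{3}\delta^{-1/2}$.

**Remarks.**

1. The $\varepsilon$ in the lower bound must depend on $k$, because i.i.d. gains are optimal to leading order as $k\to\infty$ [8, 14]. Our proof uses compactness and gives no explicit $\varepsilon$.
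2. For private memory we determine the exponent $\frac12$. We do not know whether $o(\delta^{-1/2})$ private states can suffice.

**Related work.**

*Optimal adversaries.* Drenska and Kohn [10] identified the PDE that governs the limit $\delta\to0$. It has been solved for four experts [2] and for five [1, 7]. Kobzar, Kohn and Wang [14] give regret lower bounds for general $k$ using i.i.d. adversaries.

The closest earlier limit on the simplicity of optimal adversaries is due to Calder and Drenska [8]. They show that for $k\ge6$, no fixed split of the ranks is optimal at every position. Our bound concerns the regret from the usual tied start, applies from $k=3$ on, and covers every way of using a given amount of memory. Neither result implies the other. We know of no earlier lower bound on the adversary's memory in this game.

*Bounded memory.* Counting automaton states is a classical way to measure strategies [3, 13] and statistical tests [12]. For experts, the memory of the *player* is studied in [17, 18].

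The nearest techniques come from the coin problem, in which a machine reads random bits and estimates their sum or bias [4, 5, 6]. From Braverman, Garg and Woodruff [5] we borrow the idea that information about a sum must be paid for at every time scale. Our machine writes the sequence, so its state can anticipate future outputs. We also need the exact constant in front of the logarithm.

*Tools.* Smoothing a value function to compare it with piecewise constant controls is Krylov's method [16]. Step 2 of Appendix B.2 is a discrete relative of his occupation estimate [15]. The balancing construction in Appendix B.1 comes from [11]. Inequality (7) is a smoothed form of [8, Proposition 3.2].

## 2 Preliminaries

Put $n=1/\delta$ and $\beta=1-\delta$. The number of steps $\tau$ is independent of the gains, and $\mathbf P[\tau=t]=\delta\beta^t$ for $t\ge0$.

Let $g_t\in\{0,1\}^k$ be the gain vector at step $t$. Let $x_t$ be $g_t$ with its average subtracted from every coordinate, and put $X_t=x_1+\dots+x_t$. The possible values of $x_t$ form a finite set $\mathcal U=-\mathcal U$ of vectors of Euclidean length at most $\sqrt k/2$.

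We write $\Phi(y)=\max_iy_i$, and $\xi$ denotes an independent standard Gaussian vector. The positive constants $c,C$ may change from line to line and never depend on $\delta$ or $S$.

**Adversary.** An *adversary with $S$ states* starts in a possibly random state $s_0\in[S]$. At step $t$ it draws $(g_t,s_t)$ from a distribution that depends only on $t$ and $s_{t-1}$. It is *stationary* if this distribution does not depend on $t$. Gains in $[0,1]$ would not help it, since independent unbiased rounding uses no states and cannot decrease the regret inflicted.

**Player.** The player knows the adversary's description and has unlimited memory. His information $\mathcal F_t$ after step $t$ consists of $g_1,\dots,g_t$. If it also includes $s_0,\dots,s_t$, we call the memory *public*. Otherwise the memory is *private*.

**Regret.** Let $m_t=\mathbf E[x_t\mid\mathcal F_{t-1}]$. The best algorithm follows a largest coordinate of $m_t$. Put
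$$P_t=X_t-\mathbf 1\sum_{r\le t}\Phi(m_r),\qquad M_t=X_t-\sum_{r\le t}m_r .$$
Then $M$ is a martingale and $P_t\le M_t$ coordinatewise. The regret inflicted by an adversary $\mathcal D$ is
$$R(\mathcal D)=\mathbf E\,\Phi(P_\tau)\le \mathbf E\,\Phi(M_\tau).\tag{1}$$

**Balanced adversaries.** An adversary is *balanced* if $m_t=0$ for all $t$. To *play the split* $u\in\mathcal U$ is to choose by a fair coin between complementary gain vectors $g$ and $\mathbf 1-g$, so that $x_t=\pm u$.

**Minimax regret.** Let $V(y)$ be the supremum of $\mathbf E\,\Phi(y+X_\tau)$ over balanced adversaries with unlimited memory. Then $R_\delta=V(0)$ [11].

The function $V$ is convex, $1$-Lipschitz and nondecreasing in each coordinate, and $V(y+a\mathbf 1)=V(y)+a$. Since $\tau$ is memoryless, every balanced adversary satisfies, for each $t$,
$$V(y)\ge \mathbf E[\Phi(y+X_\tau);\,\tau<t]+\beta^t\,\mathbf E\,V(y+X_t).\tag{2}$$
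Let $d$ be the gap between the two largest coordinates of $y$, and let $Z$ be a simple random walk. Always separating those two experts gives
$$V(y)-\Phi(y)\ge \mathbf E(Z_\tau-d)_+ .\tag{3}$$

## 3 One counter suffices

**Three experts.** We begin with an illustration. Let experts $2$ and $3$ play Cover's game, and let expert $1$ copy whichever of them is behind, with ties broken arbitrarily. This adversary stores only the difference $D$ between experts $2$ and $3$.

Let $N$ count the steps played with $D=0$. Relative to the average of experts $2$ and $3$, expert $1$ stands at $(N-|D|)/2$, up to an error of order $\sqrt N$. At time $\tau$, the pair $\sqrt{2\delta}\,(|D|,N)$ converges to independent standard exponentials $(E_1,E_2)$. The regret is therefore asymptotic to
$$\frac{\mathbf E\max(E_1,E_2-E_1)}{2\sqrt{2\delta}}=\frac23\cdot\frac1{\sqrt{2\delta}},$$
which is the optimal value found in [11].

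**Arbitrary number of experts.** One counter is always enough, together with a finite table.

**Theorem 3.1.** *For $k\ge2$ and $\varepsilon>0$ there is $C$ such that the following holds for all small $\delta$. For every $y\in\mathbb R^k$, some stationary adversary with at most $C\sqrt n$ public states plays only splits and satisfies $\mathbf E\,\Phi(y+X_\tau)\ge V(y)-\varepsilon\sqrt n$.*

The proof is in Appendix A.

## 4 Private memory

**Theorem 4.1.** *For $k\ge3$ and $\gamma>0$ there is $\varepsilon>0$ such that, for all small $\delta$, every adversary $\mathcal D$ with at most $\delta^{-1/2+\gamma}$ private states has $R(\mathcal D)\le(1-\varepsilon)R_\delta$.*

**Main idea behind the analysis.** Making an adversary balanced can increase its memory, so we cannot assume balance. We first show that near optimality forces approximate balance.

**Lemma 4.2.** *If $R(\mathcal D)\ge R_\delta-o(\sqrt n)$ along a sequence $\delta\to0$, then $n^{-1/2}\sum_{t\le n}|m_t|\to0$ in probability.*

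The central step says that a source with few states cannot produce an almost unpredictable walk and also control where the walk ends.

**Lemma 4.3.** *For $0<\gamma<\frac1{12}$ and $q>0$ there is $\eta>0$ such that the following holds for all large $L$. Run an adversary with $S$ states for $L$ steps. Let $z_t\in[-1,1]$ be a function of $g_t$, and put $\mu_t=\mathbf E[z_t\mid g_1,\dots,g_{t-1}]$. Suppose that*

- *(a) $\mathbf E\sum_tz_t^2\ge qL$;*
- *(b) $\mathbf P\big[\sum_t|\mu_t|>L^{1/2+\gamma}\big]\le\eta$;*
- *(c) $\big|\mathbf E\exp\big(iL^{-1/2}\sum_tz_t\big)\big|\ge1-\eta$.*

*Then $S\ge L^{1/2-5\gamma}$.*

We apply this lemma to long blocks of steps, conditioned on the states at their two ends. It shows that the position contains Gaussian noise along the direction of the next move.

**Lemma 4.4.** *Let $0<\gamma<\frac1{12}$. Suppose that $S\le n^{1/2-6\gamma}$ and that the conclusion of Lemma 4.2 holds. Let $t$ be uniform in $\{1,\dots,\lfloor n\rfloor\}$. Along a subsequence,*
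$$(M_{t-1}/\sqrt n,\;x_t)\ \Rightarrow\ (Y+\sigma\zeta u,\;u),$$
*where $\sigma\in(0,1]$ and $\zeta$ is a standard normal variable independent of the random triple $(Y,\sigma,u)$.*

For an optimal adversary, the split $u$ would therefore have to be optimal along a whole line in direction $u$. When $k\ge3$, one of its teams has at least two members. Far along the line that team holds both leaders, and the split wastes the step. Appendix B contains the proofs.

## 5 Public memory

Define
$$\kappa_k=\frac{\sqrt\pi}{2}\max\Big\{\mathbf E\,\Phi(\Sigma^{1/2}\xi):\ \Sigma\in\operatorname{conv}\{uu^{\top}:u\in\mathcal U\}\Big\}.$$
By the central limit theorem, suitable i.i.d. splits inflict regret $(\kappa_k+o(1))\delta^{-1/2}$ with a single state. For $k\ge3$, Theorem 4.1 shows that this falls short of $R_\delta$ by a constant factor.

**Theorem 5.1.** *Every stationary adversary with $S$ public states satisfies*
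$$R(\mathcal D)\le\frac{\kappa_k}{\sqrt\delta}+C_k\,S\log^k\Big(2+\frac1{\delta S^2}\Big).$$

So $o(\delta^{-1/2})$ states add nothing to the leading term, while a large multiple of $\delta^{-1/2}$ states gives nearly the minimax regret. The linear dependence on $S$ cannot be improved in general.

**Theorem 5.2.** *We have $\kappa_3=\sqrt3/4$. For $k=3$, small $\delta$ and $12\le S\le\delta^{-1/2}$, some stationary adversary with at most $S$ public states has $R(\mathcal D)\ge\kappa_3\delta^{-1/2}+cS$.*

**Main idea behind the analysis.** For Theorem 5.1 we compare $M_\tau$ with a Gaussian vector having the same accumulated covariance. The error is controlled by the variation of a bounded submartingale that takes only $S+1$ values.

For Theorem 5.2 we build a walk with skewed steps of length about $S$. Its advantage is bounded below by a sum of return probabilities of planar walks. Both proofs are in Appendix C.

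## A Proofs from Section 3

**Proof of Theorem 3.1.** By translation, assume $\Phi(y)=0$. Fix a small $\eta>0$, and put
$$h=\lceil\eta\sqrt n\rceil,\qquad m=\lceil\eta^{-5/2}\rceil,\qquad w_j=\mathbf P[jh^2\le\tau<(j+1)h^2].$$
The constants below do not depend on $\eta$ or $y$.

A balanced adversary has $\mathbf E|X_t-X_r|^2\le k|t-r|$. Therefore
$$\Big|\mathbf E\,\Phi(y+X_\tau)-\sum_{j=0}^mw_j\,\mathbf E\,\Phi(y+X_{jh^2})\Big|\le Ch+C\,\mathbf E[\sqrt\tau;\tau\ge mh^2]\le C\eta^{1/4}\sqrt n.\tag{4}$$

*A coarse game.* Put $W_{m+1}=0$ and
$$W_j(x)=w_j\Phi(x)+\max_{u\in\mathcal U}\tfrac12\big(W_{j+1}(x+hu)+W_{j+1}(x-hu)\big).$$
These functions are $1$-Lipschitz. Let $b=m^{1/3}h$ and $\widetilde W_j(x)=\mathbf E\,W_j(x+b\xi)$. The third derivatives of $\widetilde W_j$ are $O(b^{-2})$. Smoothing the recursion and applying Taylor's theorem gives
$$\widetilde W_j(x)\ge w_j\Phi(x)+\widetilde W_{j+1}(x)+\frac{h^2}2\max_{u\in\mathcal U}u^\top\nabla^2\widetilde W_{j+1}(x)u-\frac{Ch^3}{b^2}.$$

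Let $\Delta$ be the increment of a balanced adversary over $h^2$ steps. Given the past, it has mean zero and $\mathbf E|\Delta|^3\le Ch^3$. It also satisfies $\mathbf E\,\Delta^\top H\Delta\le h^2\max_uu^\top Hu$ for every matrix $H$. A second Taylor expansion gives
$$\widetilde W_j(x)\ge w_j\Phi(x)+\mathbf E\,\widetilde W_{j+1}(x+\Delta)-Ch^3/b^2 .$$
Sum over $j$ and use (4). Since $b+mh^3/b^2\le C\eta^{1/6}\sqrt n$, we get
$$V(y)\le W_0(y)+C\eta^{1/6}\sqrt n.$$

*The adversary.* There are $m$ phases, numbered from $0$. In phase $j$, take a split $u$ that attains the maximum in $W_j$ at the current position. Play it until the displacement in this phase is $\pm hu$. After the last phase, play $u=0$ forever.

The state consists of the signs of the completed phases and one counter in $(-h,h)$. There are at most $2^{m+1}h$ states.

Let $T_j$ be the time at which $j$ phases are complete. By construction, $\sum_jw_j\mathbf E\,\Phi(y+X_{T_j})=W_0(y)$. The phase lengths are i.i.d. with mean $h^2$ and variance at most $h^4$. Optional stopping gives
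$$\mathbf E|X_{T_j}-X_{jh^2}|^2\le k\,\mathbf E|T_j-jh^2|\le k\sqrt m\,h^2 .$$
By (4), this adversary obtains at least $W_0(y)-C\eta^{1/4}\sqrt n$. Taking $\eta$ small finishes the proof. ∎

## B Proofs from Section 4

We use the following consequence of Pinsker's inequality and the chain rule. Let $z_t\in[-1,1]$ be a function of $g_t$, and let $\omega$ be a discrete random variable. Then
$$\mathbf E\big(\mathbf E[z_t\mid g_{<t},\omega]-\mathbf E[z_t\mid g_{<t}]\big)^2\le2I(\omega;g_t\mid g_{<t}),\qquad\sum_tI(\omega;g_t\mid g_{<t})\le H(\omega).\tag{5}$$

### B.1 Nearly optimal adversaries are nearly balanced

**Claim B.1.** *For $K,\alpha>0$ there is $c>0$ such that, for small $\delta$, every $i$ and every $|y|\le K\sqrt n$,*
$$V(y)-V(y-\alpha\sqrt n\,e_i)\ge c\sqrt n.$$

*Proof.* Let $F(z)$ be the value of $V$ when $y_i$ is replaced by $z$. Let $F_0$ be the value of the game without expert $i$.

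Fix $j\ne i$. Under a balanced adversary, $X_{\tau,i}-X_{\tau,j}$ has second moment at most $n$. Since $(v-b)_+\le v^2/b$ for $b>0$, we have
$$F(z)\le F_0+\frac n{y_j-z}\qquad\text{for }z<y_j.$$

Next let $z_1=y_i-\alpha\sqrt n$. Run the adversary of Theorem 3.1 on the other $k-1$ experts, and give expert $i$ independent fair coins. Every gain has conditional mean $\frac12$, so this adversary is balanced.

Subtract $\frac12$ from all gains. Let $W$ be the final maximum of the other experts, and let $Z$ be the total gain of expert $i$. Then
$$F(z_1)\ge F_0-\varepsilon\sqrt n+\mathbf E(z_1+Z-W)_+ .$$
Given any value of $\tau$ in $[n,2n]$, the variables $Z$ and $W$ are independent, and $W$ has mean at most $(K+C)\sqrt n$. By Jensen's inequality and the central limit theorem, the last term is at least $3c_0\sqrt n$, where $c_0>0$ does not depend on $\varepsilon$.

Take $\varepsilon=c_0$ and $z_0=-K'\sqrt n$, with $K'$ a large constant. The two bounds give $F(z_1)-F(z_0)\ge c_0\sqrt n$. By convexity, the slope of $F$ to the right of $z_1$ is bounded below by a positive constant. ∎

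**Proof of Lemma 4.2.** Let $\mathcal D$ run unchanged, but raise each zero gain $g_{t,i}$ to $1$ with probability
$$\frac{\Phi(m_t)-m_{t,i}}{\mathbf P[g_{t,i}=0\mid\mathcal F_{t-1}]}.$$
The raised gains are balanced. Let $D_{t,i}$ count the raises of expert $i$ up to time $t$. Then $P_t+D_t$ is a martingale with bounded increments. It differs from the centered total of the raised gains by a mean-zero multiple of $\mathbf 1$.

Put $T=\lfloor n\rfloor$. By (2),
$$R_\delta\ge\mathbf E[\Phi(P_\tau);\tau<T]+\beta^T\,\mathbf E\,V(P_T+D_T).$$
Raising gains only after time $T$ shows that
$$R(\mathcal D)\le\mathbf E[\Phi(P_\tau);\tau<T]+\beta^T\,\mathbf E\,V(P_T).$$
Hence $\mathbf E[V(P_T+D_T)-V(P_T)]=o(\sqrt n)$. The vectors $(P_T+D_T)/\sqrt n$ are tight. So Claim B.1 and the monotonicity of $V$ give $D_T/\sqrt n\to0$ in probability.

The increasing process $\|D_t\|_1$ has compensator $k\sum_{r\le t}\Phi(m_r)$. Stop it at time $T$ or when it first exceeds $\alpha\sqrt n$, whichever comes first. The stopped compensator has mean at most $\alpha\sqrt n+k$, and the probability of stopping before $T$ tends to zero. As $\alpha$ is arbitrary, $n^{-1/2}\sum_{t\le T}\Phi(m_t)\to0$ in probability.

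Finally, $|m_t|\le2k\Phi(m_t)$, because the coordinates of $m_t$ sum to zero. ∎

### B.2 Controlling the endpoint needs many states

**Proof of Lemma 4.3.** We may assume $S\le L$. Choose a large integer $A$, depending on $\gamma$ and $q$. Put $\eta=A^{-4}$, and then take $L$ large. The constants in this proof do not depend on $A$ or $L$. Write $Z(a,b)=\sum_{a<t\le b}z_t$.

Let $J$ be the largest integer with $A^J\le L^{1-3\gamma}$. Independently of each other and of the adversary, choose uniform integers
$$t\in(2A^J,L],\qquad d_j\in(A^j,2A^j]\quad(0\le j\le J).$$
Let $p_j$ be the transition probability from the realized state $s_{t-d_j}$ to the realized state $s_t$. Put $\Lambda_j=p_j/p_{j-1}$. We will show that $\Lambda_j$ is usually at most about $A^{-1/2}$.

Fix $j\ge1$ and abbreviate
$$\ell=A^j,\qquad \ell'=A^{j-1},\qquad a=t-d_j,\qquad a'=t-d_{j-1},\qquad r=A^\gamma\sqrt{\ell'}.$$

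*Step 0: the drift is locally small.* Consider a window of length $d\le2A^J$, placed independently of the adversary so that each location has probability at most $2/L$. By (b) and Markov's inequality, the sum of $|\mu_v|$ over the window exceeds $\sqrt d$ with probability at most $\eta+3L^{-\gamma/2}$. Together with Azuma's inequality, this gives
$$\mathbf P[|Z(a',t)|>r]\le C/A,\qquad\mathbf P[|Z(a,t)|>\sqrt L/2]\le C/A .$$

*Step 1: the states determine the increment.* We claim that some function $U$ of $(a,t,s_a,s_t)$ satisfies
$$\mathbf P[|Z(a,t)-U|>r]\le C/A.$$

Fix $d=d_j$ and cut $[0,L]$ at the points of one residue class modulo $d$. Given the states at the cuts, the pieces are independent. For each full piece $B$, let $\varphi_B$ be the conditional characteristic function of its sum $Z_B$, evaluated at $L^{-1/2}$. Put $\Xi=\sum_B(1-|\varphi_B|^2)$. By (c),
$$1-\eta\le\mathbf E\prod_B|\varphi_B|\le\mathbf E\,e^{-\Xi/2}.$$
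So $\mathbf P[\Xi>\sqrt\eta]\le4\sqrt\eta$.

Let $\widetilde Z_B$ be a conditionally independent copy of $Z_B$, given the states at the two ends of $B$. Since $1-\cos v\ge v^2/3$ on $[-1,1]$,
$$1-|\varphi_B|^2\ge\frac{r^2}{3L}\,\mathbf P\big[r<|Z_B-\widetilde Z_B|\le\sqrt L\ \big|\ \text{end states}\big].$$
There are at least $L/2d$ full pieces. Averaged over them, the unconditional probability of this event is at most $C\sqrt\eta\,(1+d/r^2)\le C/A$.

Now average over residues, and use Step 0 for differences larger than $\sqrt L$. For each pair of end states, let $U$ be the best possible value of $\widetilde Z_B$. This proves the claim.

*Step 2: the increment is spread out given $s_a$.* Let primes on $g,z,\mu,Z$ denote a conditionally independent copy of the whole process, given $s_a$. Put $\Delta_v=Z(a,v)-Z'(a,v)$. Define
$$I_j(a)=\sum_{a+\ell'<v\le\min(a+2\ell,L)}I(s_a;g_v\mid g_{<v}),\qquad I_j=\frac1L\sum_{a=0}^{L-1}I_j(a).$$
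For fixed $a$, each $v$ occurs for at most two values of $j$. So $\sum_jI_j\le2\log S$ by (5). We claim that
$$\mathbf E\big[z_t^2;\ |\Delta_{t-1}|\le6r\big]\le CA^{-1/2+\gamma}\big(1+\sqrt{I_j}\big).\tag{6}$$

Fix $a$, and use the filtration generated by $s_a$ and the outputs of both copies. In it, $z_v$ has conditional mean $\nu_v=\mathbf E[z_v\mid g_{<v},s_a]$.

Let $\theta$ be the last time $v\le\min(a+2\ell,L)$ at which the sums of $|\mu|$ and of $|\mu'|$ over $(a,v]$ are both at most $\sqrt{2\ell}$. The event $\{v\le\theta\}$ is known at time $v-1$. By (5) and Cauchy–Schwarz,
$$\mathbf E\sum_{a+\ell'<v\le\theta}|\nu_v|\le C\sqrt\ell\,\big(1+\sqrt{I_j(a)}\big),$$
and the same bound holds for the copy. Doob's maximal inequality, applied to each copy in its own output filtration, gives $\mathbf E|\Delta_\theta|\le C\sqrt\ell$.

Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi''=\frac1{8r}\mathbf 1_{[-8r,8r]}$. Then $|\psi'|\le1$ and $0\le\psi(x)\le|x|$. Since $r\ge1$,
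$$\psi(\Delta_v)-\psi(\Delta_{v-1})\ge\psi'(\Delta_{v-1})(z_v-z_v')+\frac{(z_v-z'_v)^2}{16r}\,\mathbf 1\{|\Delta_{v-1}|\le6r\}.$$
The conditional mean of $(z_v-z_v')^2$ is at least that of $z_v^2$ minus $|\nu_v|$. Summing and taking expectations gives
$$\mathbf E\sum_{a+\ell'<v\le\theta}z_v^2\,\mathbf 1\{|\Delta_{v-1}|\le6r\}\le Cr\sqrt\ell\,\big(1+\sqrt{I_j(a)}\big).$$
Each pair $(a,t)$ has probability at most $2/(L\ell)$, and $\mathbf P[t>\theta]\le C/A$ by Step 0. Since $r/\sqrt\ell=A^{-1/2+\gamma}$, averaging over $a$ proves (6).

*Step 3: the likelihood ratio is small.* Let $E$ be the event $|Z(a,a')-U|\le2r$. Define
$$\pi=\mathbf P\big[|Z'(a,a')-U|\le2r\ \big|\ \text{the chosen times and the original process}\big].$$
Given the times, $\pi$ is a function of $(s_a,s_t)$.

Condition on the times and on $s_a$. Consider the joint law of $s_t$ and the segment of the process on $(a,a']$. By the Markov property, multiplying this law by $\Lambda_j$ gives a measure dominated by the product of its two marginals. Hence
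$$\mathbf E\,\Lambda_j\le1,\qquad\mathbf E[\Lambda_j/\pi;\,E]\le1 .$$
In particular, $\mathbf P[E,\ \Lambda_j>A^\gamma\pi]\le A^{-\gamma}$.

Let $G\subseteq E$ be the event that $|Z(a,t)-U|\le r$ and $|Z(a',t)|\le r$. By Steps 0 and 1, it has probability at least $1-C/A$.

On $G$, the event in the definition of $\pi$ forces $|\Delta_{t-1}|\le6r$ or $|Z'(a',t)|>r$. So $\mathbf E[z_t^2\pi;G]$ also obeys the bound in (6). Apply Markov's inequality to the event $\pi>A^{-1/2+2\gamma}$. Altogether,
$$b_j:=\mathbf E\big[z_t^2;\ \Lambda_j>A^{-1/2+3\gamma}\big]\le CA^{-\gamma}\big(1+\sqrt{I_j}\big).$$
The average of the $I_j$ is at most $2\log S/J\le4\log A$. So the average of the $b_j$ is at most $CA^{-\gamma}\sqrt{\log A}$.

*Step 4: adding the scales.* Put $\bar q=\mathbf E z_t^2$, which is at least $q/2$ by (a). We have $p_J\le\prod_j\Lambda_j$ and $\mathbf E(\log\Lambda_j)_+\le1$. Therefore
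$$\mathbf E\Big[z_t^2\log\frac1{p_J}\Big]\ge J\Big[\Big(\frac12-3\gamma\Big)\Big(\bar q-CA^{-\gamma}\sqrt{\log A}\Big)\log A-1\Big].$$
On the other hand $\mathbf E[1/p_J]\le S$, so the left side is at most $\bar q\log S+1$.

Finally, $J\log A\sim(1-3\gamma)\log L$ and $(\frac12-3\gamma)(1-3\gamma)>\frac12-5\gamma$. Taking first $A$ and then $L$ large proves the lemma. ∎

### B.3 Noise in the direction of play

**Proof of Lemma 4.4.** Cut $[0,n]$ into blocks of length $L=\lfloor n^{1-\gamma}\rfloor$. We discard the incomplete last block, which contains $t$ with probability $o(1)$. Note that $S<L^{1/2-5\gamma}$ and $\sqrt n=o(L^{1/2+\gamma})$.

Let $\mathcal G$ be generated by the states at the cuts. Given $\mathcal G$, the blocks are independent. Each block is again generated by a time-dependent adversary with $S$ states, and its law depends only on its two end states.

Let $X_B$ be the increment of $X$ over a block $B$. By the hypothesis on $m_t$ and Azuma's inequality, there are $\epsilon_n\to0$ such that $\max_B|X_B|\le\epsilon_n\sqrt n$ with probability tending to $1$. Put
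$$\widehat X_B=X_B\mathbf 1\{|X_B|\le\epsilon_n\sqrt n\},\qquad\Gamma_B=\operatorname{Cov}(\widehat X_B\mid\mathcal G),\qquad Q_B=\mathbf E\Big[\sum_{v\in B}x_vx_v^\top\Bigm|\mathcal G\Big].$$

*One block.* Fix $q>0$ and take $\eta$ from Lemma 4.3. Let $m_v^B$ be the mean of $x_v$ given the earlier gains and the end states of $B$. Gains from before $B$ do not affect it. By (5),
$$\mathbf E\sum_{v\in B}|m_v^B-m_v|\le C\sqrt{L\log S}.$$
Call $B$ *good* if
$$\mathbf P\Big[\sum_{v\in B}|m_v^B|>L^{1/2+\gamma}\Bigm|\mathcal G\Big]\le\eta\qquad\text{and}\qquad\mathbf P[\widehat X_B\ne X_B\mid\mathcal G]\le\eta/4 .$$
Each block is good with probability $1-o(1)$, uniformly in $B$.

Suppose that $B$ is good, $\|w\|_1=1$ and $w^\top Q_Bw\ge qL$. Then $z_v=w\cdot x_v$ satisfies (a) and (b) of Lemma 4.3 under the conditional law. So (c) must fail. Truncation changes the characteristic function by at most $\eta/2$. Since $|\mathbf Ee^{iZ}|\ge1-\frac12\operatorname{Var}Z$ for any $Z$, we obtain $w^\top\Gamma_Bw\ge\eta L$.

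*Summing the blocks.* Let $\Gamma$ and $Q$ be the sums of $\Gamma_B/n$ and $Q_B/n$ over the blocks that precede the block of $t$. With probability tending to $1$, at most $qn/L$ blocks are not good. Also $w^\top Q_Bw\le L$ always. On that event,
$$w^\top\Gamma w\ge\eta\,(w^\top Qw-2q)\qquad\text{whenever }\|w\|_1=1.\tag{i}$$

Next fix $\alpha>0$. At most $2^k(2\alpha n+L)$ steps use a vector that occurred fewer than $2\alpha n$ times in earlier blocks. These occurrence counts have conditional variance at most $nL=o(n^2)$ given $\mathcal G$. Hence
$$\mathbf P[Q\succeq\alpha\,x_tx_t^\top]\ge1-C\alpha-o(1).\tag{ii}$$

*The limit.* Write the sum of $\widehat X_B/\sqrt n$ over the same blocks as $Y_0+N$, where $Y_0$ is its mean given $(t,\mathcal G)$. This sum differs from $M_{t-1}/\sqrt n$ by $o(1)$ in probability, so it is tight.

Given $(t,\mathcal G)$, the vector $N$ is independent of $x_t$. It is a sum of independent centered terms of size at most $2\epsilon_n$, with total covariance $\Gamma$. By the Berry–Esseen theorem, a large diagonal entry of $\Gamma$ makes $Y_0+N$ unlikely to lie in any given bounded set. So $\Gamma$ is tight, and then so are $N$ and $Y_0$.

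Pass to a subsequence along which $(Y_0,\Gamma,Q,x_t)$ converges in distribution, and write $(Y_0,\Gamma,Q,u)$ for the limit. By the conditional central limit theorem, $M_{t-1}/\sqrt n$ converges jointly to $Y_0+\Gamma^{1/2}\xi$, with $\xi$ independent.

Statement (i), for all rational $q$, gives $\ker\Gamma\subseteq\ker Q$ almost surely. Statement (ii) gives $u\perp\ker Q$. Thus $u$ lies in the range of $\Gamma$. Let $\sigma$ be the largest number in $(0,1]$ with $\Gamma\succeq\sigma^2uu^\top$. The lemma holds with $Y=Y_0+(\Gamma-\sigma^2uu^\top)^{1/2}\xi$. ∎

### B.4 Proof of Theorem 4.1

Suppose the theorem fails. Then, for some small $\gamma>0$, there are a sequence $\delta\to0$ and adversaries with $S\le n^{1/2-6\gamma}$ and $R(\mathcal D)\ge R_\delta-o(\sqrt n)$. Lemmas 4.2 and 4.4 apply.

Pass to a further subsequence along which $V(\sqrt n\,y)/\sqrt n$ converges locally uniformly to a convex $1$-Lipschitz function $f$. For $0<\rho\le1$, put $f_\rho(y)=\mathbf Ef(y+\rho\xi)$, and define $\Phi_\rho$ in the same way. Define the loss of the split $u$ at position $y$ by
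$$\mathcal L_\rho(y,u)=f_\rho(y)-\Phi_\rho(y)-\tfrac12u^\top\nabla^2f_\rho(y)\,u .$$
Inequality (2), for one step of the split $u$, reads
$$V(y)\ge\delta\Phi(y)+\tfrac\beta2\big(V(y+u)+V(y-u)\big).$$
Rescale and smooth this inequality, expand to second order, divide by $\delta$, and let $\delta\to0$. The result is
$$\mathcal L_\rho\ge0.\tag{7}$$

*The expected loss is small.* Put $y_t=M_t/\sqrt n$. Apply Taylor's theorem to the increments of $\beta^tf_\rho(y_t)$ and sum over $t$. The first-order terms have mean zero. Since $f_\rho$ is convex, replacing $x_t-m_t$ by $x_t$ can only increase the mean of the second-order terms. Hence
$$\mathbf E\,\Phi_\rho(y_\tau)\le f_\rho(0)-\sum_{t\ge1}\delta\beta^{t-1}\,\mathbf E\,\mathcal L_\rho(y_{t-1},x_t)+O_\rho(\sqrt\delta).$$
By (1), the left side is at least $f(0)-o(1)$. Also $f_\rho(0)\le f(0)+\rho\sqrt k$. By (7), we may keep only the terms with $t\le n$. Lemma 4.4 and Fatou's lemma then give
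$$\mathbf E\,\mathcal L_\rho(Y+\sigma\zeta u,\,u)\le C\rho\qquad\text{for every }0<\rho\le1.\tag{8}$$

*The expected loss is bounded below.* The coordinates of $u$ take at most two values, and $k\ge3$. So after replacing $u$ by $-u$ if necessary, which does not affect (8), at least two coordinates of $u$ are maximal.

Choose $K$ so that the event $\{|Y|\le K,\ \sigma\ge1/K\}$ has probability at least $\frac12$. On this event, for every $\lambda\ge0$, the two largest coordinates of $Y+\lambda u$ differ by at most $2K$. By (3), there is $c_K>0$, independent of $\lambda$ and $\rho$, such that
$$(f_\rho-\Phi_\rho)(Y+\lambda u)\ge c_K .$$
Since $f_\rho$ is $1$-Lipschitz, the integral of $u^\top\nabla^2f_\rho(Y+\lambda u)u$ over any interval of $\lambda$ is at most $2|u|$. Therefore, for a large constant $\lambda_0$,
$$\int_0^{\lambda_0}\mathcal L_\rho(Y+\lambda u,u)\,d\lambda\ge c_K\lambda_0-\sqrt k\ge1 .$$
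On the same event, the conditional density of $\sigma\zeta$ is bounded below on $[0,\lambda_0]$. Together with (7), this bounds the left side of (8) below by a positive constant independent of $\rho$. Letting $\rho\to0$ gives a contradiction. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 5.1

Add an absorbing state $\dagger$ with zero gains, and set $s_t=\dagger$ for $t\ge\tau$. The chain remains time-homogeneous. Let $\Sigma(s)$ be the covariance of $x_t$ given $s_{t-1}=s$, and put $Q=\sum_{t\ge0}\Sigma(s_t)$.

In the semidefinite order, $Q$ is at most $\tau$ times a convex combination of the matrices $uu^\top$. Also $\mathbf E\sqrt\tau\le\frac12\sqrt{\pi n}$. Hence $Z=Q^{1/2}\xi$ satisfies $\mathbf E\,\Phi(Z)\le\kappa_k\sqrt n$. By (1), it remains to compare $M_\tau$ with $Z$.

*Characteristic functions.* We claim that
$$\big|\mathbf Ee^{i\theta\cdot M_\tau}-\mathbf Ee^{i\theta\cdot Z}\big|\le(2S+3)\sqrt k\,|\theta|.\tag{9}$$
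We may assume $\sqrt k|\theta|\le1$. Put $a(s)=\frac12\theta^\top\Sigma(s)\theta$ and
$$h(s)=\mathbf E\Big[\exp\Big(-\sum_{t\ge0}a(s_t)\Big)\Bigm|s_0=s\Big].$$
Write $h_t=h(s_t)$ and $\bar h_t=\mathbf E[h_t\mid s_{t-1}]=e^{a(s_{t-1})}h_{t-1}$.

The process $h_t$ is a submartingale in $[0,1]$, so $\sum_t\mathbf E(\bar h_t-h_{t-1})\le1$. It takes at most $S+1$ values. Apply Doob's upcrossing inequality to each gap between consecutive values. This gives $\sum_t\mathbf E|h_t-h_{t-1}|\le2S+1$, and so $\sum_t\mathbf E|h_t-\bar h_t|\le2S+2$.

The process $e^{i\theta\cdot M_t}h_t$ starts with mean $\mathbf Ee^{i\theta\cdot Z}$ and ends at $e^{i\theta\cdot M_\tau}$. Put $v=\theta\cdot(x_t-m_t)$ and $a=a(s_{t-1})$. Up to a factor of modulus one, the conditional mean of its increment at time $t$ is
$$\mathbf E\big[(e^{iv}-1)(h_t-\bar h_t)\bigm|s_{t-1}\big]+\bar h_t\big(\mathbf E[e^{iv}\mid s_{t-1}]-e^{-a}\big).$$
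In the first term, $|e^{iv}-1|\le\sqrt k|\theta|$. For the second, Taylor's theorem and $a\le\frac12$ give
$$\big|\mathbf E[e^{iv}\mid s_{t-1}]-e^{-a}\big|\le\tfrac13\sqrt k|\theta|a+\tfrac12a^2\le\sqrt k|\theta|\,(1-e^{-a}).$$
So the second term has modulus at most $\sqrt k|\theta|(\bar h_t-h_{t-1})$. Summing over $t$ proves (9).

*From characteristic functions to the maximum.* Put $b=(n+S^2)/S$ and
$$F(y)=\int_{-b}^b\prod_{i=1}^k\mathbf 1\{v-2b\le y_i\le v\}\,dv .$$
Then $F=b-\Phi$ on $[-b,b]^k$, and $|F(y)-b+\Phi(y)|\le2|y|^2/b$ everywhere. Both $M_\tau$ and $Z$ have second moment at most $kn$. Let $\xi'$ be another independent standard Gaussian vector. Up to an error $O(S)$, it suffices to bound
$$|\mathbf EF(M_\tau+S\xi')-\mathbf EF(Z+S\xi')|\le CS\int|\widehat F(\theta)|\,|\theta|\,e^{-S^2|\theta|^2/2}\,d\theta,$$
where we used (9) and Fourier inversion.

Put $\theta_0=\theta_1+\dots+\theta_k$ and $\omega(v)=\min(2b,2/|v|)$. Direct integration gives $|\widehat F(\theta)|\le\prod_{i=0}^k\omega(\theta_i)$.

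Use $|\theta|\le\sum_{j\ge1}|\theta_j|$ and $|\theta_j|\,\omega(\theta_j)\le2$. In the $j$th term, take the $k$ variables $(\theta_i)_{0\le i\le k,\,i\ne j}$ as coordinates. The Jacobian is $1$, and their squares sum to at most $(k+1)|\theta|^2$. The integral is therefore at most
$$2k\Big(\int\omega(v)\,e^{-S^2v^2/(2k+2)}\,dv\Big)^k\le C\log^k(2+n/S^2).\qquad∎$$

### C.2 Proof of Theorem 5.2

Let $u_i=e_i-\frac13\mathbf 1$, so that $\mathcal U=\{0,\pm u_1,\pm u_2,\pm u_3\}$. For $y\in\mathbb R^3$,
$$\tfrac12\big(\Phi(y)+\Phi(-y)\big)=\tfrac14\sum_{i<j}|y_i-y_j|.\tag{10}$$
So a centered Gaussian vector with covariance $\sum_i\lambda_iu_iu_i^\top$ has expected maximum $\frac14\sqrt{2/\pi}\sum_{i<j}\sqrt{\lambda_i+\lambda_j}$. Subject to $\sum_i\lambda_i\le1$, this is largest at $\lambda_i=\frac13$, where it equals $\sqrt{3/(4\pi)}$. Thus $\kappa_3=\sqrt3/4$.

*A skewed walk.* Define a *double step* as follows. Choose $i$ uniformly and move by $\pm u_i$. If the sign was $+$, move by $\pm u_i$ again. Otherwise move by $\pm u_j$, for a uniform $j\ne i$. All signs are fair. Let $W_m$ be the sum of $m$ independent double steps. We claim that, for some $c>0$ and all large $m$,
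$$\mathbf E\,\Phi(W_m)\ge\sqrt{3m/(2\pi)}+c.\tag{11}$$

The difference of two coordinates of a double step is symmetric, bounded and aperiodic, with variance $\frac43$. Let $\varphi$ be its characteristic function. After $m$ double steps, the mean absolute difference is
$$\frac1\pi\int_{\mathbb R}\frac{1-\varphi(\theta)^m}{\theta^2}\,d\theta=\sqrt{\frac{8m}{3\pi}}+O(m^{-1/2}).$$
To see the error bound, compare with $e^{-2m\theta^2/3}$. The difference is $O(m\theta^4e^{-cm\theta^2})$ on $[-\pi,\pi]$, and the period centered at $2\pi j$ contributes $O(m^{-1/2}j^{-2})$ for $j\ne0$. By (10), the even part of $\Phi$ contributes $\sqrt{3m/(2\pi)}+o(1)$ to (11).

For the odd part, let $z_i$ be the operator that shifts by $u_i$, so that $z_1z_2z_3=1$. Let $\mathsf P$ and $\mathsf P_*$ be the transition operators of $W$ and $-W$. Then
$$\mathsf P=\frac14+\frac1{12}\sum_i(z_i^2+z_i)+\frac1{24}\sum_{i\ne j}\frac{z_j}{z_i},\qquad \mathsf P-\mathsf P_*=\frac1{12}\Big(1+\prod_i(z_i+1)\Big)\prod_i(z_i-1).$$
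The third mixed difference of $\max$ on $\mathbb Z^3$ equals $1$ at triple ties and $0$ elsewhere. So on the lattice of the walk, $\prod_i(z_i-1)\Phi$ is the indicator of the origin. Hence $(\mathsf P-\mathsf P_*)\Phi\ge\frac1{12}\mathbf 1_{\{0\}}$. Telescoping $\mathsf P^m-\mathsf P_*^m$ gives
$$\mathbf E\,\Phi(W_m)-\mathbf E\,\Phi(-W_m)\ge\frac1{12}\sum_{j=0}^{m-1}\big(\mathsf P^j\mathsf P_*^{m-1-j}\big)(0,0).$$
The two planar walks are centered and aperiodic, and they have the same covariance. By Fourier inversion, each of these $m$ return probabilities is at least $c/m$ for large $m$, uniformly in $j$. This proves (11).

*The adversary.* Replace each move $\pm u_i$ by playing the split $u_i$ until the displacement is $\pm hu_i$. The state records $i$, which half of the double step is in progress, and the counter. This takes at most $12h$ states.

Let $\nu$ be the number of double steps completed by time $\tau$. The durations of the moves are independent of their signs and directions. So $\nu$ is independent of $W$, and the unfinished double step has mean zero given $(\nu,W_\nu)$. By Jensen's inequality,
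$$R(\mathcal D)\ge h\,\mathbf E\,\Phi(W_\nu).$$

Define $\lambda>0$ by $\cosh\lambda=1/\beta$, so that $\lambda=\sqrt{2\delta}\,(1+O(\delta))$. A move is completed before the game stops with probability $1/\cosh(h\lambda)$. So $\nu$ is distributed as the integer part of an exponential variable of rate $\alpha=2\log\cosh(h\lambda)\le h^2\lambda^2$.

It follows that $\mathbf E\sqrt\nu\ge\frac12\sqrt{\pi/\alpha}-\sqrt{\pi\alpha}$, and that $\mathbf P[\nu<m_0]\le\alpha m_0$ for every $m_0$. When $h\lambda\le1$, inequality (11) now gives
$$R(\mathcal D)\ge\frac{\sqrt{3/8}}{\lambda}+h(c-Ch\lambda)\ge\frac{\sqrt3}{4\sqrt\delta}+h\big(c-C'h\sqrt\delta\big).$$
Take $h=\big\lfloor\min\big(S/12,\ c/(2C'\sqrt\delta)\big)\big\rfloor$. For small $\delta$ and $12\le S\le\delta^{-1/2}$, the last term is at least a constant multiple of $S$. ∎
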